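# Dataset Reduction for Regret Minimizing Sets: How Small Can It Get?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-Regret Minimizing Set ($k$-RMS) consists of $r$ records of a $d$-dimensional dataset, chosen to maximize the happiness ratio of the least happy user. A dataset reduction scheme shrinks the input before a solver is run, losing at most $\varepsilon$ of the optimal happiness. We ask how few points a polynomial-time scheme can keep.

For fixed $d$ and $k$, we give a scheme that keeps $O(\varepsilon^{-(d-1)}/r+\varepsilon^{-(d-1)/2})$ points, so a larger output allows a smaller reduced dataset. We then show that the exponents are optimal for $d\ge3$. Suppose $\varepsilon\approx r^{-\gamma}$ for a fixed rational $\gamma>2/(d-1)$, which is the range where the first term dominates. Then no deterministic polynomial-time scheme improves the size by a fixed power of $\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. This holds although a reduction to $O(\varepsilon^{-(d-1)/2})$ points always exists. We also prove an unconditional communication bound for data split between two machines. For average happiness with linear utilities, the smaller size is achievable in polynomial time.

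## 1 Introduction

A user of a large database can inspect only a few of its records. A top-$k$ query selects these records from a known utility function. A skyline query needs no utility function, but gives no control over the size of its output. The Regret Minimizing Set (RMS) query [15] returns $r$ records such that every linear utility function scores some returned record nearly as high as its favorite. In $k$-RMS [7] the comparison is with the $k$-th best record. In Average Regret Minimizing Sets (ARMS) [19] the worst user is replaced by an average over users.

Luenam, Chen and Wong [13] studied these problems through the happiness ratio, which is one minus the regret ratio. They proposed *dataset reduction schemes*, which round the coordinates so that a solver can be run on a much smaller dataset. In fixed dimension their additive scheme leaves $O(\varepsilon^{-d})$ points.

This seems wasteful, because a subset of $O(\varepsilon^{-(d-1)/2})$ points, called an $\varepsilon$-kernel, already preserves every user's best score [1, 6]. However, a kernel need not contain a good set of $r$ records. In this paper, we ask how small a reduction can be if it must preserve the optimum and be computed efficiently. Throughout, $d$ is fixed.

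1. For $d\ge3$, fixed $k$ and $\varepsilon=1/\lceil r^\gamma\rceil$ with rational $\gamma>2/(d-1)$, we show that no deterministic polynomial-time scheme reduces to $O(\varepsilon^{-(d-1)+\delta}/r)$ points for any $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. The bound also applies to arbitrary summaries of that many bits.

2. For $d\ge3$, we show without any complexity assumption that two machines may have to exchange $\Omega(\varepsilon^{-(d-1)}/r)$ bits to estimate the optimum. Our instances cover, up to constant factors, all $r=O(\varepsilon^{-(d-1)/2})$.

3. For $d\ge2$ and all $k$, $r$ and $\varepsilon$, we give a polynomial-time scheme that keeps $O(\varepsilon^{-(d-1)}/r+k\varepsilon^{-(d-1)/2})$ points. It can be run separately on parts of the data.

4. For ARMS with linear utilities, we observe that every $\varepsilon$-kernel preserves the optimum. This extends the two-dimensional convex hull theorem of [13] to all dimensions.

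Section 2 reviews related work. Section 3 defines the problem and proves the lower bounds. Section 4 presents the reduction scheme, Section 5 treats ARMS, and Section 6 concludes.

## 2 Related Work

### 2.1 RMS Problems

The $k$-RMS problem is solvable in polynomial time for $d=2$ [7] and is NP-hard for $d\ge3$ [1, 6]. Earlier ways of shrinking its input fall into two classes.

**Grid Approaches.** The schemes of [13] round all $d$ coordinates. One can instead round $d-1$ coordinates and keep the best last coordinate in each cell, as in Cube [15] and in approximate Pareto sets [17]. For $k=1$ this preserves the optimum with $O(\varepsilon^{-(d-1)})$ points, which is the best earlier bound we know.

**Kernel Approaches.** Kernels of size $O(\varepsilon^{-(d-1)/2})$ were applied to RMS in [1, 6], and this size is necessary for preserving all best scores [1, 18]. Kumar and Sintos [12] run a hitting set algorithm on a kernel. Their guarantee is bicriteria, so the output may exceed the optimal size. We keep the budget $r$ unchanged.

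### 2.2 Techniques

Our lower bound uses the incompressibility method of Fortnow and Santhanam [10] and Dell and van Melkebeek [9]. Indexing instances by a table follows Dell and Marx [8]. Our intermediate grid problem is a form of the inequality version of Grid Tiling of Marx and Sidiropoulos [14]. The additional work here is to encode it in happiness ratios with a gap that is inversely *linear* in the alphabet size.

Our upper bound uses the volume product of a convex body and its polar, which Arya, da Fonseca and Mount [3, 4] brought to polytope approximation. Adding a point to its normal vector is the idea behind the classical approximation bound of Bronshteyn and Ivanov [5]. Peeling off $k$ kernels is due to Agarwal, Har-Peled and Yu [2].

## 3 $k$-RMS and Hardness of Dataset Reduction

In this section, we define dataset reductions and prove our lower bounds on their size.

### 3.1 Problem Definition

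| Symbol | Definition |
|---|---|
| $D$ | A multiset of at least $k$ points with nonnegative rational coordinates |
| $d,\ \ell$ | The dimension, and $\ell=d-1$ |
| $\mathbf W$ | The nonnegative weight vectors whose coordinates sum to 1 |
| $h_P(w)$ | The best score $\max_{p\in P}w\cdot p$ |
| $h_P^{(k)}(w)$ | The $k$-th best score in $P$, or 0 if $P$ has fewer than $k$ points |
| $[m],\ e_j$ | The set $\{1,\dots,m\}$, and the $j$-th unit vector |

Constants in asymptotic notation may depend on $d$. The accuracy satisfies $0<\varepsilon\le1/2$ unless stated otherwise. Polynomial time means polynomial in the input length and $1/\varepsilon$.

**Definition 1.** The $k$-happiness ratio $khapp_D(R)$ of $R\subseteq D$ is the largest $\lambda\in[0,1]$ such that $h_R\ge\lambda h_D^{(k)}$ on $\mathbf W$. Its maximum over $|R|\le r$ is $opt_k(D,r)$.

These values do not change if a coordinate is rescaled or an all-zero coordinate is deleted. We call $D$ *normalized* if each coordinate has maximum 1. In that case $1/d\le h_D\le1$.

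**Definition 2.** A subset $D'\subseteq D$ is an *$\varepsilon$-reduction* for $(k,r)$ if

- (i) $h_{D'}^{(k)}\ge(1-\varepsilon)h_D^{(k)}$ on $\mathbf W$, and
- (ii) some $R\subseteq D'$ with $|R|\le r$ has $khapp_D(R)\ge opt_k(D,r)-\varepsilon$.

By an *$\varepsilon$-kernel* we mean a subset that satisfies (i) with $k=1$.

*Example.* Let $D=\{(1,0),(0,1),(\frac12,\frac12)\}$ and $k=r=1$. The first two points preserve every best score. Each of them alone has happiness 0, whereas the third point has happiness $\frac12$. Thus (i) does not imply (ii).

**Lemma 3.1.** (a) If $D'$ is an $\varepsilon$-reduction, then $|opt_k(D',r)-opt_k(D,r)|\le\varepsilon$. An optimal set for $D'$ is within $2\varepsilon$ of optimal for $D$.

(b) For any dataset of $N$ points, $O(N\log(1/\varepsilon))$ bits suffice to determine $opt_1$ within $\varepsilon$, and they can be computed in polynomial time.

*Proof.* (a) For $R\subseteq D'$, condition (i) gives
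$$(1-\varepsilon)\,khapp_{D'}(R)\le khapp_D(R)\le khapp_{D'}(R).$$
Both claims follow from this and (ii).

(b) Normalize, and round all coordinates down to multiples of $1/\lceil d/\varepsilon\rceil$. Each score drops by at most $\varepsilon/d$, and the best score remains at least $1/d$. Hence every happiness ratio changes by at most $\varepsilon$. ∎

### 3.2 Hardness of Reducing a Dataset

A *summary* of $(D,r,\varepsilon)$ is a bit string from which a fixed decoder, given $r$, $\varepsilon$ and unlimited time, recovers $opt_1(D,r)$ within $2\varepsilon$. By Lemma 3.1(b), any small dataset whose optimum is within $\varepsilon$ of the original yields a short summary, even if it is not a subset of $D$.

**Theorem 3.2.** Fix $d\ge3$, a rational $\gamma>2/(d-1)$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time algorithm computes summaries of $O(\varepsilon^{-(d-1)+\delta}/r)$ bits for all inputs with $\varepsilon=1/\lceil r^\gamma\rceil$.

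The proof packs nearly $\varepsilon^{-(d-1)}/r$ instances of 3-Coloring into one dataset. It uses the following case of the Complementary Witness Lemma.

**Lemma 3.3** ([9], building on [10]). Let $t(s)$ be polynomially bounded. Suppose a polynomial-time algorithm maps any $t(s)$ graphs on $s$ vertices to a string of $O(t(s)\log t(s))$ bits, and this string determines whether at least one of the graphs is 3-colorable. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

We pass through an intermediate problem. A *monotone grid* of side $m$ and range $Q$ consists of

- the cells $v\in[m]^\ell$, each with a list $L_v\subseteq\{0,\dots,Q\}^\ell$, and
- a set of edges, each of the form $(v,v+e_j)$.

An assignment chooses $\pi_v=(\pi_v^1,\dots,\pi_v^\ell)\in L_v$ for every cell. It satisfies the edge $(v,v+e_j)$ if $\pi_v^j\ge\pi_{v+e_j}^j$. The grid is *satisfiable* if some assignment satisfies all edges. It is *nearly satisfiable* if some assignment violates at most one edge.

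**Lemma 3.4.** Let $\ell\ge2$. Given graphs $G_I$ on vertex set $[s]$, one for each $I\in[T]^\ell$, we can construct in polynomial time a nearly satisfiable monotone grid of side $2s+4$ and range $3T$. It is satisfiable if and only if some $G_I$ is 3-colorable.

*Proof.* **Step 1: values on lines.** Give every axis-parallel line of the box $[s+1]^\ell$ a value. The value is either 0 or a pair consisting of an index in $[T]$ and a color in $[3]$. We identify these values with $0,\dots,Q$, where $Q=3T$.

At each node $v$ of the box, we require the $\ell$ lines through $v$ to be all zero or all nonzero. In the second case, let $(I_j,\chi_j)$ be the value of the line in direction $j$. We then also require the following.

- If exactly one coordinate of $v$ equals $s+1$, then $I_1=\dots=I_\ell$.
- If $v\in[s]^\ell$, then $\chi_1=\chi_2$ when $v_1=v_2$, and $\chi_1\ne\chi_2$ when $v_1v_2$ is an edge of $G_{(I_1,\dots,I_\ell)}$.

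The all-zero choice is a solution. Any other solution is nonzero on every line, because any two lines are joined by a chain of intersecting lines.

Consider a nonzero solution. Let $F_j$ be the set of nodes whose only coordinate equal to $s+1$ is the $j$-th. Adjacent nodes of $F_j$ share a line, so all lines meeting $F_j$ have the same index $I_j$. These include all lines in direction $j$ that meet $[s]^\ell$. Hence every node of $[s]^\ell$ tests the same graph $G_I$. In the plane $v_3=\dots=v_\ell=1$, give vertex $a$ the common color of the two lines through $(a,a)$. This is a proper coloring of $G_I$.

Conversely, let $\chi$ be a proper coloring of some $G_I$. A line meets at most one set $F_j$, so we can give index $I_j$ to all lines meeting $F_j$. Among the lines meeting $[s]^\ell$, color those in direction 1 by $\chi(v_2)$ and those in direction 2 by $\chi(v_1)$. Choose all remaining indices and colors arbitrarily. This is a nonzero solution.

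**Step 2: equalities from inequalities.** Let $m=2s+4$. A line in direction $j$ becomes a *track* of $m$ cells in direction $j$, whose other coordinates are twice those of the line. Let $i$ be the direction after $j$ in cyclic order. The *return track* is the translate of the track by $e_i$.

Let $A,B$ be the first and last cells of the track, and let $A',B'$ be those of the return track. Include all edges along both tracks, as well as $(A,A')$ and $(B,B')$. Restrict the lists at the four corners of this rectangle by
$$\pi_B^i=\pi_B^j,\qquad \pi_{B'}^i=Q-\pi_{B'}^j,\qquad \pi_{A'}^i=\pi_{A'}^j,\qquad \pi_A^i=Q-\pi_A^j .$$
If all edges are satisfied, then
$$\pi_A^j\ge\pi_B^j=\pi_B^i\ge\pi_{B'}^i=Q-\pi_{B'}^j\ge Q-\pi_{A'}^j=Q-\pi_{A'}^i\ge Q-\pi_A^i=\pi_A^j .$$
So the $j$-th entry has a constant value $b$ along the track, and the value $Q-b$ along the return track. Conversely, every $b\in\{0,\dots,Q\}$ can be realized in this way.

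Different rectangles use different entries. Indeed, all tracks and return tracks lie on distinct lines. The two short sides use $i$-th entries of cells whose $j$-th coordinate is 1 or $m$, and no track or return track in direction $i$ contains such a cell.

For each node $v$ of the box, let $L_{2v}$ be the set of tuples allowed at $v$ in Step 1. The satisfying assignments now induce exactly the solutions of Step 1.

Finally, pick an interior cell of one return track, and forbid the value $Q$ in its entry along that track. This excludes exactly the all-zero solution. If we take the all-zero solution and change that one entry to $Q-1$, we respect all lists and violate one edge. So the grid is nearly satisfiable. ∎

We next turn many grids into one dataset.

**Lemma 3.5.** Let $\ell\ge2$. Given $\beta^\ell$ nearly satisfiable monotone grids of side $m$ and range $Q$, we can construct in polynomial time a dataset $D$ in dimension $d$ and numbers $r,\lambda,\Gamma$ such that:

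- if some grid is satisfiable, then $opt_1(D,r)\ge\lambda$;
- otherwise, $opt_1(D,r)\le\lambda-\Gamma$.

The three numbers depend only on $d,\beta,m,Q$. They satisfy $r=\Theta((\beta m)^\ell)$ and $1/\Gamma=\Theta(\beta^2m^3Q)$.

*Proof.* Set
$$M=\ell\beta(2m+4),\quad H=10M^2,\quad \lambda=1-\frac1{4H},\quad \eta=\frac1{32d^2mQ},\quad \theta=\frac\eta4,\quad \Gamma=\frac{\theta}{4H}.$$
Identify $\mathbf W$ affinely with the simplex $\Sigma=\{x\in\mathbb R^\ell:x\ge0,\ \sum_jx_j\le M\}$. A data point is then a nonnegative affine function on $\Sigma$, and its coordinates are its values at the $d$ vertices. With Euclidean norms, put
$$\Phi(x)=H+\|x\|^2,\qquad \varphi_a(x)=\Phi(x)-\|x-a\|^2 .$$
Each $\varphi_a$ is affine.

**Construction.** A *site* is an integer point of $\Sigma$ whose coordinate sum is even. Give each grid its own offset $o\in(2m+4)\{0,\dots,\beta-1\}^\ell$, and place its cell $v$ at the site $o+2v$. The dataset has three kinds of points.

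- **Candidates.** For a cell $v$ at site $a$ and a tuple $\pi\in L_v$, include $\varphi_a(x)+u\cdot(x-a)$, where
$$u_j=\frac{\eta\pi^j}{1-v_j\eta\pi^j}.$$
- **Guards.** For every site $a$ that holds no cell, include $\varphi_a-\theta$.
- **Targets.** For every edge, let $c$ be the midpoint of its two sites. Include $\tau_c=(\varphi_c-1-\theta/2)/\lambda$.

Let $r$ be the number of sites plus $\beta^\ell-1$.

We have $0\le u_j\le1/(16d^2)$. So every slope $u$, and every difference of two slopes, has 1-norm at most $1/(16d)$. Every point $p$ takes values in $[H/2,2H]$ on $\Sigma$. Therefore
$$\tfrac18\le(1-\lambda)p\le\tfrac12,\qquad \tau_c\le\varphi_c-\tfrac12. \tag{1}$$

**The scores near an edge.** Consider an edge $(v,v+e_j)$ with midpoint $c$. Let $\psi=\varphi_c-1$, so that $\lambda\tau_c=\psi-\theta/2$. Write $x=c+\sigma e_j+\xi$ with $\xi_j=0$.

For $i\ne j$, the points $c\pm e_i$ are sites with two odd coordinates, so they hold guards. The values of these guards at $x$ are
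$$\psi\pm2\xi_i-\theta. \tag{2}$$

Let $p$ and $p'$ be candidates of $v$ and $v+e_j$, with tuples $\pi,\pi'$ and slopes $u,u'$. Expanding the squares gives
$$p-\psi=-2\sigma+u_j(\sigma+1)+u\cdot\xi,\qquad p'-\psi=2\sigma+u'_j(\sigma-1)+u'\cdot\xi .$$
Put $y=\eta\pi^j$, $y'=\eta\pi'^j$ and $z(t)=t/(2-(2v_j+1)t)$. The slopes were chosen so that $u_j/(2-u_j)=z(y)$ and $u'_j/(2+u'_j)=z(y')$. Hence
$$p-\psi=(2-u_j)\big(z(y)-\sigma\big)+u\cdot\xi,\qquad p'-\psi=(2+u'_j)\big(\sigma-z(y')\big)+u'\cdot\xi. \tag{3}$$
On $[0,\eta Q]$, the function $z$ takes values in $[0,0.01]$ and has derivative at least $\frac12$.

**Case 1: some grid is satisfiable.** Take a satisfying assignment for that grid. For every other grid, take an assignment that violates at most one edge. Let $R$ consist of all guards, the assigned candidates and the targets of the violated edges. Then $|R|\le r$. We show that $h_R\ge\lambda p$ on $\Sigma$ for every $p\notin R$.

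First let $p$ be a candidate at site $a$. If $\|x-a\|\le2d$, then the candidate chosen at $a$ is within $1/8$ of $p(x)$, which suffices by (1). Otherwise $p(x)\le\Phi(x)-4d$. Rounding the coordinates of $x$ down to even integers gives a site within distance $2\sqrt\ell$ of $x$. The point chosen there has value at least $\Phi(x)-4\ell-1\ge p(x)$.

Now consider the target $\tau_c$ of a satisfied edge. If $\|\xi\|_\infty\ge\theta/4$, then by (2) some guard has value at least $\psi-\theta/2$. Otherwise, apply (3) to the two chosen candidates. Since $z(y)\ge z(y')$, one of the two leading terms is nonnegative, and that candidate has value at least $\psi-\theta/4$. In both cases $h_R\ge\lambda\tau_c$.

**Case 2: no grid is satisfiable.** Let $|R|\le r$. Since $h_D\le2H$, it suffices to find $x\in\Sigma$ with $h_R(x)\le\lambda h_D(x)-\theta/2$.

Suppose $R$ contains no candidate or guard of some site $a$. Other sites are at distance at least $\sqrt2$ from $a$, and midpoints are at distance at least 1. By (1), $h_R(a)\le\Phi(a)-3/2$. On the other hand, $\lambda h_D(a)\ge\Phi(a)-\theta-1/2$. So $x=a$ works.

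Otherwise $R$ has one point for each site and at most $\beta^\ell-1$ further points. Some grid therefore has exactly one candidate per cell in $R$, and none of its targets. The corresponding assignment violates an edge. For that edge $y'\ge y+\eta$, so $z(y')-z(y)\ge2\theta$.

Take $\xi=0$ and $\sigma=(z(y)+z(y'))/2$. By (2) and (3), the points of $R$ at the $2\ell$ sites at distance 1 from $c$ have value at most $\psi(x)-\theta$. By parity, all other sites are at distance at least $\sqrt3$ from $c$. The midpoints of other grids are at distance at least 6. The points belonging to these sites and midpoints have value at most $\Phi(x)-2<\psi(x)-\theta$. Hence
$$h_R(x)\le\psi(x)-\theta=\lambda\tau_c(x)-\theta/2\le\lambda h_D(x)-\theta/2. \qquad ∎$$

*Proof of Theorem 3.2.* Recall that $\gamma\ell>2$. Fix an integer $\mu$ so large that $(\mu+1)\gamma\delta\ge\gamma\ell+2$ and that $\nu=\lfloor\mu(\gamma\ell-2)\rfloor-2$ is positive. Put $\beta=s^\mu$, $T=s^\nu$ and $t=(\beta T)^\ell$.

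Given $t$ graphs on $s$ vertices, split them into $\beta^\ell$ groups of $T^\ell$ graphs. Apply Lemma 3.4 to each group, and Lemma 3.5 to the resulting grids. With $\varepsilon=1/\lceil r^\gamma\rceil$, we obtain
$$r=\Theta\big(s^{\ell(\mu+1)}\big),\qquad 1/\varepsilon=\Theta\big(s^{\gamma\ell(\mu+1)}\big),\qquad 1/\Gamma=\Theta\big(s^{2\mu+3+\nu}\big)=O\big(s^{\gamma\ell\mu+1}\big).$$
Thus $4\varepsilon<\Gamma$ for large $s$. A summary, together with $s$, then determines whether one of the graphs is 3-colorable.

A summary of the assumed length has $O(s^{\ell(\mu+1)(\gamma\ell-1-\gamma\delta)})$ bits. By the choice of $\mu$,
$$(\mu+1)(\gamma\ell-1-\gamma\delta)\le\mu(\gamma\ell-1)-3\le\mu+\nu .$$
So the summary has $O(t)$ bits, and Lemma 3.3 applies. ∎

**Corollary 3.6.** Fix $k\ge1$ and $d,\gamma,\delta$ as in Theorem 3.2. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time algorithm computes $\varepsilon$-reductions of size $O(\varepsilon^{-(d-1)+\delta}/r)$ for all inputs with $\varepsilon=1/\lceil r^\gamma\rceil$.

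*Proof.* Replace each point by $k$ copies, so that the $k$-th best score equals the best score. An $\varepsilon$-reduction of this dataset for $(k,r)$ gives one of the original dataset for $(1,r)$. Lemma 3.1 turns it into a summary at the cost of a factor $O(\log(1/\varepsilon))$. Now apply Theorem 3.2 with $\delta/2$. ∎

The same construction gives an unconditional bound when the data is distributed.

**Theorem 3.7.** Fix $d\ge3$. For all integers $\beta,T\ge1$ there are $r=\Theta(\beta^{d-1})$ and $\varepsilon=\Theta(1/(\beta^2T))$ with the following property. If $D$ is split between two machines, then any randomized protocol that estimates $opt_1(D,r)$ within $\varepsilon$ with probability at least $2/3$ exchanges $\Omega(\varepsilon^{-(d-1)}/r)$ bits in the worst case.

*Proof.* Deciding whether two sets $X,Y\subseteq[N]$ on different machines intersect requires $\Omega(N)$ bits of randomized communication [11, 16]. Take the universe $[\beta^\ell]\times[T]^\ell$.

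For each $b\in[\beta^\ell]$, build the grid of Lemma 3.4 with $s=2$ and edgeless graphs, adding two conditions in Step 1. A nonzero tuple with indices $I$ is allowed at node $(1,\dots,1)$ only if $(b,I)\in X$. It is allowed at node $(2,\dots,2)$ only if $(b,I)\in Y$. Every grid is nearly satisfiable, and some grid is satisfiable if and only if $X\cap Y\ne\emptyset$.

In Lemma 3.5, each candidate depends on a single list entry, and the other points do not depend on the lists. So each machine can build its share of $D$ without communication. An estimate within $\varepsilon=\Gamma/3$ decides whether the sets intersect. Finally, $N=(\beta T)^\ell=\Theta(\varepsilon^{-\ell}/r)$. ∎

## 4 Dataset Reduction Schemes

We now match the lower bound. A grid scheme gives each discarded point a substitute that is almost as good for *every* user. When $r$ is large, the optimal regret is small, and a point is only needed by the users for whom it is nearly the best. It is enough to protect those users.

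### 4.1 Cap Pruning

**Cap Pruning.** The procedure $\mathrm{Prune}(P,\rho,\varepsilon)$ takes a nonempty dataset $P$ and parameters $0<\varepsilon\le\rho\le1$.

1. Normalize $P$. Write $h=h_P$ and $\alpha=\varepsilon/d$.
2. For each $p\in P$, define its *depth* as $\min_{w\in\mathbf W}(h(w)-w\cdot p)$. Define its *cap* as $A_p=\{w\in\mathbf W:h(w)-w\cdot p\le\rho\}$.
3. Scan the points in order of nondecreasing depth. Keep $p$ unless some point $q$ that is already kept satisfies $w\cdot q\ge w\cdot p-\alpha$ on all of $A_p$.

Each depth and each test is a linear program, so the procedure runs in polynomial time. Let $P'$ be the set of kept points, in their original coordinates. Since $1/d\le h\le1$ after normalization, every $p\in P$ has a substitute $q\in P'$ such that
$$w\cdot p\ge(1-\rho)h_P(w)\quad\Longrightarrow\quad w\cdot q\ge w\cdot p-\varepsilon h_P(w). \tag{4}$$
This statement is invariant under rescaling coordinates. Applying it to a best point for $w$ shows that $P'$ is an $\varepsilon$-kernel of $P$.

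It remains to bound $|P'|$. We assume that $\ell\ge1$ and that no coordinate is zero throughout $P$. Deleting such coordinates only improves the bound below, and if at most one coordinate remains then only one point is kept.

Identify $\mathbf W$ with $\Sigma=\{x\in\mathbb R^\ell:x\ge0,\ \sum_jx_j\le1\}$. Each point $p$ is an affine function on $\Sigma$ with gradient $\nabla p\in[-1,1]^\ell$. For any $g\in\mathbb R^\ell$, define the convex function
$$f_g(x)=h(x)-g\cdot x-\min_{x'\in\Sigma}\big(h(x')-g\cdot x'\big).$$
Then $f_{\nabla p}$ is $h-p$ minus the depth of $p$. In particular, $0\le f_{\nabla p}\le1$ on $\Sigma$, and $f_{\nabla p}\le\rho$ on $A_p$.

With each point $p$ we associate a set of users and a set of gradients:
$$S_p=\{x\in\Sigma:f_{\nabla p}(x)\le3\rho\},$$
$$N_p=\{\nabla p+y:\ |y\cdot(x-x')|\le\alpha/2\ \text{ for all }x,x'\in S_p\}.$$
We will show that, for the kept points, the products $S_p\times N_p$ are disjoint, have large volume, and lie in a common set of small volume.

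**Lemma 4.1.** Let $g\in N_p$. Then $f_g\le f_{\nabla p}+\rho/2$ on $S_p$, and $f_g\ge5\rho/2$ on $\Sigma\setminus S_p$.

*Proof.* Write $g=\nabla p+y$, and let $x_0$ be a zero of $f_{\nabla p}$. The function $F(x)=f_{\nabla p}(x)-y\cdot(x-x_0)$ is convex and vanishes at $x_0$. Hence $f_g=F-\min F\ge F$.

If $x\notin S_p$, then the segment from $x_0$ to $x$ contains a point $x'$ with $f_{\nabla p}(x')=3\rho$. There $F(x')\ge3\rho-\alpha/2\ge5\rho/2$. Convexity gives $F(x)\ge F(x')$, which proves the second claim.

It follows that $F$ attains its minimum at some $x_1\in S_p$. For $x\in S_p$ we then have
$$f_g(x)=f_{\nabla p}(x)-f_{\nabla p}(x_1)-y\cdot(x-x_1)\le f_{\nabla p}(x)+\alpha/2 .$$
Since $\alpha\le\rho$, this proves the first claim. ∎

**Lemma 4.2.** The sets $N_p$ for $p\in P'$ are pairwise disjoint.

*Proof.* Suppose that $q$ was kept before $p$ and that $g\in N_p\cap N_q$. Let $U$ be the set of $x\in\Sigma$ with $f_{\nabla p}(x)\le\rho$ or $f_{\nabla q}(x)\le\rho$.

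The first claim of Lemma 4.1 gives $f_g\le3\rho/2$ on $U$. The second claim then gives $U\subseteq S_p\cap S_q$. Since $\nabla q-\nabla p=(g-\nabla p)-(g-\nabla q)$, the function $q-p$ varies by at most $\alpha$ on $U$.

Let $x_q$ minimize $h-q$, so that $x_q\in U$. The depth of $q$ is at most that of $p$, so $q(x_q)\ge p(x_q)$. Therefore $q\ge p-\alpha$ on $U$, which contains $A_p$. This contradicts the fact that $p$ was kept. ∎

**Lemma 4.3.** There is a constant $C$, depending only on $d$, such that $|P'|\le C(\sqrt\rho/\varepsilon)^{d-1}$.

*Proof.* Let $\omega$ be the volume of the unit ball in $\mathbb R^\ell$, and let
$$Z=\{(x,g)\in\Sigma\times[-2,2]^\ell:f_g(x)\le4\rho\}.$$

*Each product lies in $Z$.* Let $x_0$ be a zero of $f_{\nabla p}$. This function is convex and at most 1, so $S_p$ contains $x_0+\rho(\Sigma-x_0)$. Thus $S_p$ has nonempty interior. Moreover, every $\nabla p+y\in N_p$ has $\|y\|_\infty\le\alpha/(2\rho)\le1/2$. Together with Lemma 4.1, this gives $S_p\times N_p\subseteq Z$.

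*Each product is large.* By John's theorem, there are a point $c$ and an origin-centered ellipsoid $E$ with $c+E\subseteq S_p\subseteq c+\ell E$. So $N_p$ contains $\nabla p+\frac{\alpha}{4\ell}E^\circ$, where $E^\circ$ is the polar ellipsoid. Since $\mathrm{vol}(E)\,\mathrm{vol}(E^\circ)=\omega^2$, we get
$$\mathrm{vol}(S_p\times N_p)\ge\omega^2\big(\alpha/(4\ell)\big)^\ell .$$

*The set $Z$ is small.* Suppose $(x,g),(x',g')\in Z$ and $x+g=x'+g'$. By the definition of $Z$,
$$h(x)-g\cdot x\le h(x')-g\cdot x'+4\rho,\qquad h(x')-g'\cdot x'\le h(x)-g'\cdot x+4\rho .$$
Adding these gives $\|x-x'\|^2=(g'-g)\cdot(x-x')\le8\rho$. So once $x+g$ is fixed, $x$ is confined to a ball of radius $\sqrt{8\rho}$. The map $(x,g)\mapsto(x,x+g)$ preserves volume, and $x+g\in[-2,3]^\ell$. By Fubini's theorem,
$$\mathrm{vol}(Z)\le5^\ell\,\omega\,(8\rho)^{\ell/2}.$$

The products are disjoint by Lemma 4.2. Dividing the two volume bounds proves the lemma. ∎

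### 4.2 The Reduction Scheme

Let $\rho_r=\min\{1,(C/r)^{2/\ell}\}$. If $\rho_r<1$, then $\mathrm{Prune}(D,\rho_r,\rho_r)$ is a $\rho_r$-kernel with at most $r$ points. This recovers the known bound [1, 6]
$$opt_k(D,r)\ge opt_1(D,r)\ge1-\rho_r. \tag{5}$$

**Cap Reduction Scheme.** Let $\varepsilon'=\varepsilon/2$. Let $\rho\le1$ be a rational number between $\min\{1,\rho_r+\varepsilon'\}$ and twice that value.

1. Start with $P=D$. Repeat $k$ times, or until $P$ is empty: compute the *layer* $\mathrm{Prune}(P,\varepsilon',\varepsilon')$ and remove it from $P$.
2. If the *remainder* $P$ is nonempty, compute $\mathrm{Prune}(P,\rho,\varepsilon')$.
3. Return the layers together with the points kept in Step 2.

**Theorem 4.4.** For fixed $d\ge2$ and all $k$, $r$ and $\varepsilon$, the Cap Reduction Scheme runs in polynomial time and returns an $\varepsilon$-reduction of size
$$O\!\left(\frac{\varepsilon^{-(d-1)}}{r}+k\,\varepsilon^{-(d-1)/2}\right).$$
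If $D$ is split into parts and the scheme is run on each part, then the union of the outputs is also an $\varepsilon$-reduction of $D$.

*Proof.* By Lemma 4.3, each layer has $O(\varepsilon^{-\ell/2})$ points. Step 2 keeps $O((\rho_r+\varepsilon)^{\ell/2}\varepsilon^{-\ell})$ points. Together these give the size bound.

We prove correctness for any number of parts. Let $P$ be the nonempty remainder of some part. Each of the $k$ layers of that part is an $\varepsilon'$-kernel of a superset of $P$. So for every $w$, these layers contain $k$ points of score at least $(1-\varepsilon')h_P(w)$. In particular,
$$h_D^{(k)}\ge(1-\varepsilon')h_P. \tag{6}$$

*Condition (i).* Fix $w$ and $k$ points of $D$ with the highest scores. If they all lie in layers, then they are all kept. Otherwise one of them lies in a remainder $P$, and $h_P(w)\ge h_D^{(k)}(w)$. The layers of that part then supply $k$ points of score at least $(1-\varepsilon')h_D^{(k)}(w)$.

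*Condition (ii).* Let $O$ be an optimal set, with $k$-happiness $\lambda$. Form $R$ by replacing each point of $O$ that lies in a remainder with its substitute from Step 2.

Fix $w$, and take $p\in O$ with $w\cdot p\ge\lambda h_D^{(k)}(w)$. If $p$ lies in a layer, then $p\in R$. If $p$ lies in a remainder $P$, then (5) and (6) give
$$w\cdot p\ge(1-\rho_r)(1-\varepsilon')h_P(w)\ge(1-\rho)h_P(w).$$
By (4) and (6), its substitute $q$ satisfies
$$w\cdot q\ge\Big(\lambda-\frac{\varepsilon'}{1-\varepsilon'}\Big)h_D^{(k)}(w)\ge(\lambda-\varepsilon)h_D^{(k)}(w).$$
Thus $khapp_D(R)\ge\lambda-\varepsilon$. ∎

For $r\ge d$, choosing a best point in each coordinate shows that the optimum is at least $1/d$. Running the scheme with accuracy $\varepsilon/d$ then preserves the optimum within a factor $1-\varepsilon$, with the same size bound.

**Corollary 4.5.** An $\varepsilon$-reduction of size $O(k\varepsilon^{-(d-1)/2})$ always exists.

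*Proof.* The layers alone satisfy (i). If the first layer has at most $r$ points, then it serves as the set $R$ in (ii). Otherwise $r=O(\varepsilon^{-(d-1)/2})$, and we add an optimal set to the layers. ∎

The obstacle in Corollary 3.6 is therefore computational. Corollary 4.5 also explains its hypotheses. If $d=2$ or $r$ is a constant, then an optimal set can be found in polynomial time, and so can this smaller reduction.

## 5 Average Regret Minimizing Sets

### 5.1 Problem Definition

Let $D$ be normalized, and let $\Theta$ be a probability distribution on $\mathbf W$. The average happiness ratio of $R\subseteq D$ is
$$ahr(R)=\mathbb E_{w\sim\Theta}\big[h_R(w)/h_D(w)\big].$$
An ARMS for linear utilities maximizes this ratio subject to $|R|\le r$.

For $d=2$, Luenam et al. [13] showed that some optimal set consists of convex hull points, and they reduced the candidates to $O(1/\varepsilon)$ points. A short randomized rounding argument strengthens both statements.

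### 5.2 Kernels Preserve Average Happiness

**Theorem 5.1.** Let $K$ be an $\varepsilon$-kernel of $D$, where $0\le\varepsilon<1$. For every distribution $\Theta$ on $\mathbf W$ and every nonempty $O\subseteq D$, there is a set $R\subseteq K$ with $|R|\le|O|$ and $ahr(R)\ge(1-\varepsilon)\,ahr(O)$.

*Proof.* For each $p\in O$ we have $\min_{w\in\mathbf W}\max_{q\in K}w\cdot(q-(1-\varepsilon)p)\ge0$. By the minimax theorem, there is a random point $q_p\in K$ with $\mathbb E[q_p]\ge(1-\varepsilon)p$ in every coordinate.

Let $R=\{q_p:p\in O\}$. For every $w$,
$$\mathbb E[h_R(w)]\ge\max_{p\in O}w\cdot\mathbb E[q_p]\ge(1-\varepsilon)h_O(w).$$
Divide by $h_D(w)$ and integrate over $\Theta$. Some outcome of $R$ attains at least the resulting expectation. ∎

Taking $\varepsilon=0$ shows that convex hull vertices suffice in every dimension. Taking $K=\mathrm{Prune}(D,\varepsilon,\varepsilon)$ gives $O(\varepsilon^{-(d-1)/2})$ candidates that work for all $r$ and $\Theta$ at once.

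Conversely, a subset that works for all $\Theta$ must be an $\varepsilon$-kernel, since $\Theta$ may be a point mass. So this size is optimal for such subsets in the worst case [1, 18].

## 6 Conclusion and Future Work

For fixed $d$ and $k$, we have shown that $O(\varepsilon^{-(d-1)}/r+\varepsilon^{-(d-1)/2})$ points can be selected in polynomial time so as to preserve the optimal $k$-happiness within $\varepsilon$. The second term is needed just to preserve scores. For $d\ge3$ and polynomially related $r$ and $1/\varepsilon$, the first term, where it dominates, cannot be improved by a power of $\varepsilon$ by a deterministic polynomial-time scheme unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. For average happiness with linear utilities, the first term is unnecessary.

Our results are theoretical, and we have not tested Cap Pruning on real data. It remains open whether the same size can be reached in near-linear time, and what the right dependence on $k$ is when $k$ grows.
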